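# Differentiating Unbounded Quantum Loops without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a quantum program requires the derivatives of its output. Fang, Ying and Wu designed a code transformation for this purpose and stated that it is correct for every finite-dimensional quantum **while**-program at every parameter value. That statement needs a correction, because a one-qubit loop can have a discontinuous output. We show that the transformation is correct for all observables exactly where the termination probability is continuous. This covers every parameter value at which the program terminates almost surely on its input and, with no termination assumption, all values outside a discrete set. The proof is short and self-contained. Its tools are Cramer's rule, the Cauchy–Schwarz inequality and Fatou's lemma.

*Keywords:* quantum programming languages, automatic differentiation, unbounded loops

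## 1 Introduction

Variational quantum algorithms are trained by gradient methods, and at scale the gradients must come from the quantum machine itself. Automatic differentiation (AD) supplies them by rewriting the program to be trained. Zhu et al. [2020] did this for bounded loops, and Fang, Ying and Wu [2022] for unbounded ones. From a program $P(\theta)$, the latter authors build a *differential program* $\partial P(\theta)$ and an observable $O_d$ on its auxiliary variables. Their main result, Theorem 4.4, asserts that

$$
\frac{\partial}{\partial\theta}\operatorname{tr}\big(O\,[\![P(\theta)]\!](\rho)\big)
=\operatorname{tr}\big((O_d\otimes O)\,[\![\partial P(\theta)]\!](\rho)\big) \tag{1.1}
$$

for every input $\rho$ and observable $O$, provided that the state space of $P$ is finite-dimensional.

**A Loop That Stalls.** No proof can give (1.1) at every $\theta$. Consider the one-qubit program

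$$
q:=|0\rangle;\quad \mathbf{while}\ M[q]=1\ \mathbf{do}\ q:=e^{-i\theta|+\rangle\langle+|}[q]\ \mathbf{od}, \tag{1.2}
$$

with $M_0=|1\rangle\langle1|$ and $M_1=|0\rangle\langle0|$. It runs forever at $\theta=0$ and terminates almost surely at every small $\theta\neq0$. For $O=I$, the left side of (1.1) therefore does not exist at $0$. We will see that such jumps in the termination probability are the only obstruction.

**Contributions.** We keep the language and the transformation unchanged, including nested and non-terminating loops, and provide the following.

- Counterexamples to (1.1) as stated, one of which has a smooth expectation function. (Sect. 3)
- A short proof that (1.1) holds for all observables if and only if the termination probability is continuous at $\theta$. For a given positive semidefinite observable, (1.1) holds whenever its left side exists. (Theorem 4.5, Sect. 4)
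- As a by-product, finiteness of the moments of the estimator, assuming termination only on the given input. (Sect. 5)

**Related Work.** The closest work is Fang et al. [2022], to which the language, the transformation and formula (1.1) are due. Their rule for a single gate adapts the partial swap of Lloyd et al. [2014]. Our numbering and comments refer to the arXiv version; we have not compared the journal text. We know of no other proof of (1.1) and no earlier correction of it.

The behaviour of (1.2) is familiar elsewhere. Ying and Feng [2006] studied the sensitivity of quantum loops, and Singh et al. [2026] describe similar jumps in monitored quantum dynamics. In parametric Markov chains, reachability probabilities are rational functions as long as no transition vanishes [Daws 2004], but in general they are only lower semicontinuous [Winkler et al. 2019]. Gall et al. [2026] justify a gradient estimator for such chains by dominated convergence, under termination and regularity assumptions.

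Our ingredients also have precedents. Matrix representations of quantum loops were used to study running times by Ying et al. [2011] and Liu et al. [2019]. Gao et al. [2026] obtain rational generating functions without assuming termination. Lemma 4.2 is the Cauchy–Schwarz estimate behind the Fisher information bound of Braunstein and Caves [1994]. The use of square roots of probabilities together with Fatou's lemma comes from Le Cam's theory of differentiability in quadratic mean; see Pollard [1997]. None of these results is assumed below.

## 2 Challenges and Our Key Ideas

### 2.1 Execution Paths through Nested Loops

Fang et al. first prove exponential decay for a single loop, using invariant subspaces and compactness. They then transfer it to whole programs by classifying the long paths through nested loops.

*Our solution:* We cut the program at the gates that contain $\theta$. Everything between two consecutive cuts becomes one fixed linear map, whatever the nesting. The expectation is then $f=\sum_n f_n$, where $f_n$ collects the paths through exactly $n$ such gates and is a linear function of the $n$-th power of one matrix. Cramer's rule shows both that $f_n(\theta)$ decays exponentially and that $f$ is differentiable wherever it is continuous.

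### 2.2 Exchanging the Derivative and the Infinite Sum

The original argument [Fang et al. 2022, Appendix E.4] aims at locally uniform convergence of the differentiated series, which (1.2) rules out. It applies Dini's theorem without showing that the limit is continuous. It also bounds the derivative along a path by a constant times the path's length times its probability. This bound fails near $0$ for the one-iteration path of (1.2), whose probability is $\sin^2(\theta/2)$.

*Our solution:* We use the decay only at the point of differentiation. For $0\sqsubseteq O\sqsubseteq I$, the function $\sqrt{f_n}$ is $n$-Lipschitz, so the one-sided difference quotients of $f_n$ have a summable *lower* bound. Fatou's lemma gives $f'\ge\sum_n f_n'$ from the right and $f'\le\sum_n f_n'$ from the left.

## 3 Parameterized Quantum While-Programs

### 3.1 Syntax

Programs are generated by

$$
\begin{aligned}
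P::={}&\mathbf{skip}\mid q:=|0\rangle\mid \bar q:=\sigma\mid \bar q:=U[\bar q]\mid \bar q:=e^{-i\theta\sigma}[\bar q]\mid P_1;P_2\\
&\mid \mathbf{if}\ (\square m\cdot M[\bar q]=m\to P_m)\ \mathbf{fi}\mid \mathbf{while}\ M[\bar q]=1\ \mathbf{do}\ P\ \mathbf{od}.
\end{aligned}
$$

Here $\sigma$ is a density operator, $U$ is a unitary and $M=\{M_m\}$ is a measurement. A partial derivative concerns one parameter, so we freeze the others and take $\theta\in\mathbb R$. We call $\bar q:=e^{-i\theta\sigma}[\bar q]$ a *$\theta$-gate*.

Throughout, $P$ has a finite-dimensional state space $\mathcal H$, the input satisfies $\rho\sqsupseteq0$ and $\operatorname{tr}\rho\le1$, and $O$ is Hermitian. The symbol $\sqsubseteq$ is the Löwner order, and $O$ is an *effect* if $0\sqsubseteq O\sqsubseteq I$. Every observable is a real linear combination of effects.

We take $\rho$ and $O$ to act on $\mathcal H$. If they also involve variables that the programs do not touch, with $O$ bounded, the proofs apply after tensoring every map with the identity.

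### 3.2 Denotational Semantics

Atomic statements denote the usual trace-preserving completely positive maps. With $\mathcal E_m(\rho)=M_m\rho M_m^\dagger$, the remaining clauses are

$$
[\![P_1;P_2]\!]=[\![P_2]\!][\![P_1]\!],\qquad
[\![\mathbf{if}\ldots]\!]=\sum_m[\![P_m]\!]\mathcal E_m,\qquad
[\![\mathbf{while}\ldots]\!]=\sum_{k\ge0}\mathcal E_0\big([\![P]\!]\mathcal E_1\big)^k .
$$

Multiplying out these clauses expresses the output as a sum over the control-flow paths from entry to exit. Each path contributes the composition of the maps along it, applied to $\rho$. The terms are positive operators of total trace at most $\operatorname{tr}\rho$, so they may be regrouped freely.

Number the $\theta$-gates in the program text $1,\dots,\ell$, and regard their generators $\sigma_1,\dots,\sigma_\ell$ as operators on $\mathcal H$. Put a dummy gate $0$, with $\sigma_0=0$, in front of the program. We work with block-diagonal operators $y=y_0\oplus\dots\oplus y_\ell$, where $y_s$ is the state at gate $s$.

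Start each $y_s$ just after gate $s$, and run until control reaches a $\theta$-gate or the exit. Summing over $s$ and over all such paths defines two completely positive maps:

- $\mathcal Ny$ is the block-diagonal operator whose $r$-th block is the state arriving at gate $r$;
- $\mathcal By$ is the state arriving at the exit.

Neither map depends on $\theta$. Each execution step conserves the total trace of the stopped and running branches. Hence the sums converge, and

$$
\operatorname{tr}\mathcal Ny+\operatorname{tr}\mathcal By\le\operatorname{tr}y\qquad(y\sqsupseteq0). \tag{3.1}
$$

Put

$$
K=\sigma_0\oplus\dots\oplus\sigma_\ell,\qquad
\mathcal U_\theta y=e^{-i\theta K}ye^{i\theta K},\qquad
\mathcal T_\theta=\mathcal U_\theta\mathcal N,\qquad
x=\rho\oplus0\oplus\dots\oplus0,
$$

and note that $\|K\|\le1$. Grouping the paths by the number $n$ of $\theta$-gates they execute, not counting the dummy, gives

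$$
[\![P(\theta)]\!](\rho)=\sum_{n\ge0}\mathcal B\,\mathcal T_\theta^{\,n}x. \tag{3.2}
$$

### 3.3 Expectation Functions and Differentiability

By (3.2), the *expectation function* $f(\theta)=\operatorname{tr}(O[\![P(\theta)]\!](\rho))$ satisfies

$$
f=\sum_{n\ge0}f_n,\qquad f_n(\theta)=\operatorname{tr}\big(O\,\mathcal B\,\mathcal T_\theta^{\,n}x\big).
$$

For $O=I$ we write $p$ and $p_n$. Thus $p(\theta)\le\operatorname{tr}\rho$ is the *termination probability*.

**Theorem 3.1 (Decay and Differentiability).** *There is a set $\Lambda\subset\mathbb R$ with no accumulation point, independent of $\rho$ and $O$, such that:*

*(a) for every $\theta\in\mathbb R$, the sequence $f_n(\theta)$ decays exponentially, at a rate that may depend on $\theta$;*

*(b) outside $\Lambda$, the function $f$ agrees with a real-analytic function on $\mathbb R$.*

*In particular, $f$ is differentiable wherever it is continuous.*

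*Proof.* See Appendix A.1. ∎

Theorem 3.5 of Fang et al. claims differentiability everywhere, but the exceptional set cannot be dropped.

**Example 3.2 (Discontinuous expectation).** For program (1.2), take $\operatorname{tr}\rho=1$ and $O=I$. Each iteration starts in $|0\rangle$ and is followed by an exit with probability

$$
s=\big|\langle1|e^{-i\theta|+\rangle\langle+|}|0\rangle\big|^2=\sin^2(\theta/2).
$$

So $f_0=0$ and $f_n=s(1-s)^{n-1}$ for $n\ge1$. The sum $f$ equals $0$ on $2\pi\mathbb Z$ and $1$ elsewhere.

**Example 3.3 (Smooth expectation, wrong derivative).** Append $q:=e^{-i\theta|+\rangle\langle+|}[q]$ to (1.2), and let $O$ be the Pauli operator $Y$. The loop exits in $|1\rangle$, after which the new gate gives $\langle Y\rangle=\sin\theta$. Hence $f_0=f_1=0$ and $f_{n+1}=s(1-s)^{n-1}\sin\theta$ for $n\geq 1$.

Now $f(\theta)=\sin\theta$ for *all* $\theta$, so $f'(0)=1$. Yet every $f_n'(0)$ is zero, so by Theorem 4.5(i) below the right side of (1.1) is $0$. Assuming that the derivative exists therefore does not rescue (1.1) for general $O$.

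## 4 Automatic Differentiation for Unbounded Quantum Loops

### 4.1 Differentiation at a Single Gate

Consider a $\theta$-gate on $\bar q$ with generator $\sigma$. Let $S$ swap $\bar q$ with a fresh copy $\bar q'$, and for $a\in\{0,1\}$ put

$$
V_a=e^{-(-1)^a i\pi S/4},\qquad
\mathcal W_a(y)=\operatorname{tr}_{\bar q'}\big(V_a(y\otimes\sigma)V_a^\dagger\big).
$$

**Lemma 4.1 (Commutator-Form Rule [Lloyd et al. 2014; Fang et al. 2022]).** $\mathcal W_0(y)-\mathcal W_1(y)=-i[\sigma,y]$.

*Proof.* See Appendix A.2. ∎

On block-diagonal operators, $\mathcal W_a$ acts on each block with the generator of that gate, and trivially on block $0$. Then $\mathcal W_0-\mathcal W_1=-i[K,\cdot\,]$.

Since $\frac{d}{d\theta}\mathcal U_\theta y=\mathcal U_\theta(-i[K,y])$, the product rule gives

$$
f_n'=\sum_{j=1}^n c_{n,j},\qquad
c_{n,j}(\theta)=\operatorname{tr}\Big(O\,\mathcal B\,\mathcal T_\theta^{\,n-j}\,\mathcal U_\theta\big({-i}[K,\mathcal N\mathcal T_\theta^{\,j-1}x]\big)\Big). \tag{4.1}
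$$

**Lemma 4.2 (Square-Root Bound).** *If $O$ is an effect, then $|c_{n,j}(\theta)|\le2\sqrt{f_n(\theta)}$ for all $\theta$ and all $1\le j\le n$.*

*Proof.* See Appendix A.3. ∎

### 4.2 Code Transformation for Unbounded Loops

Fix a probability distribution $\mu$ on the positive integers with every $\mu(j)>0$, and let $b_j=\mu(j)/(1-\sum_{k<j}\mu(k))$. The transformation uses a fresh counter $q_c$, fresh qubits $q_1,q_2$, and the following operations:

- the increment $C|j\rangle=|j+1\rangle$;
- a controlled rotation with $GP\,|j\rangle|0\rangle=|j\rangle\big(\sqrt{1-b_j}\,|0\rangle+\sqrt{b_j}\,|1\rangle\big)$;
- the controlled partial swap $AS=\sum_a|a\rangle\langle a|\otimes V_a$;
- the measurement $M'$ with $M'_0=|00\rangle\langle00|$, $M'_1=|01\rangle\langle01|$ and $M'_2=|1\rangle\langle1|\otimes I$.

**Definition 4.3 (Code Transformation [Fang et al. 2022]).** Write $\mathbf{Next}$ for $q_c:=C[q_c];\ q_c,q_2:=GP[q_c,q_2]$. The program $\partial P(\theta)$ sets $q_1,q_2,q_c$ to $|0\rangle$ and executes $\mathbf{Next}$. It then runs $P(\theta)$ with the following statement inserted before each $\theta$-gate $\bar q:=e^{-i\theta\sigma}[\bar q]$:

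$$
\begin{aligned}
\mathbf{if}\ \big(M'[q_1,q_2]&=0\to\mathbf{Next}\\
\square\ &=1\to q_1:=X[q_1];\ q_2:=\tfrac I2;\ \bar q':=\sigma;\ q_2,\bar q,\bar q':=AS[q_2,\bar q,\bar q']\\
\square\ &=2\to\mathbf{skip}\big)\ \mathbf{fi}.
\end{aligned}
$$

The accompanying observable on $q_c,q_1,q_2$ is $O_d=\sum_{j\ge1}O_d^{(j)}$, where $O_d^{(j)}=\frac2{\mu(j)}|j\rangle\langle j|\otimes|1\rangle\langle1|\otimes Z$.

Because $O_d$ is unbounded, the trace in (1.1) is an infinite series. We sum it over the values of the counter.

**Definition 4.4 (Value of the Differential Program).** The right side of (1.1) is

$$
g(\theta)=\sum_{j\ge1}g_j(\theta),\qquad
g_j(\theta)=\operatorname{tr}\big((O_d^{(j)}\otimes O)\,[\![\partial P(\theta)]\!](\rho)\big).
$$

This is the mean of the measurement outcome whenever that outcome is integrable (see Sect. 5).

**Theorem 4.5 (Correctness of Code Transformation).** *Let $P$ be any program with a finite-dimensional state space, let $\rho$ be any input, and let $\theta\in\mathbb R$.*

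*(i) For every $O$, the series $g(\theta)$ converges absolutely and equals $\sum_n f_n'(\theta)$.*

*(ii) For $O\sqsupseteq0$, formula (1.1) holds at $\theta$ if and only if $f$ is continuous at $\theta$.*

*(iii) Formula (1.1) holds at $\theta$ for every $O$ if and only if $p$ is continuous at $\theta$.*

*(iv) In particular, (1.1) holds for every $O$ if $\theta\notin\Lambda$, or if $p(\theta)=\operatorname{tr}\rho$.*

*Outline of the proof.* The full proof is in Appendix A.4.

1. The differential program applies the partial swap at the $j$-th gate with weight $\mu(j)$. Lemma 4.1 then gives $g_j=\sum_{n\ge j}c_{n,j}$.
2. Lemma 4.2 and Theorem 3.1(a) allow the sums over $j$ and $n$ to be exchanged.
3. The same two bounds allow Fatou's lemma to be applied on each side of $\theta$.
4. Continuity of $p$ passes to every effect by lower semicontinuity. ∎

By (iii), no weaker hypothesis yields (1.1) for all observables. At a jump of $p$ the formula may still hold for particular observables, and (ii) identifies the positive semidefinite ones.

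## 5 Sample Complexity

Let $\operatorname{tr}\rho=1$. Let $\xi$ be the outcome of measuring $O_d\otimes O$ after $\partial P(\theta)$, with $\xi=0$ on runs that do not halt.

**Corollary 5.1.** *If $p(\theta)=1$, then $\xi$ is integrable and $\mathbb E\,\xi=f'(\theta)$. If also $\mu(j)^{1/j}\to1$, then all moments of $\xi$ are finite.*

*Proof.* See Appendix A.5. ∎

Under both hypotheses, Chebyshev's inequality shows that $\mathcal O(\delta^{-2})$ samples of $\xi$ give precision $\delta$ at any fixed confidence. This recovers the finiteness assertion in Theorem 5.2 of Fang et al., which assumes that every loop terminates almost surely on every input. We do not revisit their explicit constants.

## A Detailed Proofs

### A.1 Proof of Theorem 3.1

Let $F(z,\theta)=\sum_n f_n(\theta)z^n$. Since $|f_n|\le\|O\|p_n$ and $\sum_np_n\le1$, we have $|F|\le\|O\|$ for real $\theta$ and $|z|\le1$. For small $z$, $F$ equals $\operatorname{tr}(O\,\mathcal B(1-z\mathcal T_\theta)^{-1}x)$. Cramer's rule therefore gives

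$$
D(z,\theta)\,F(z,\theta)=R(z,\theta),\qquad D(z,\theta)=\det(1-z\mathcal T_\theta), \tag{A.1}
$$

where $D$ and $R$ are polynomials in $z$ whose coefficients are entire functions of $\theta$.

(a) For fixed real $\theta$, the function $F$ is rational and bounded on the open unit disc, so it has no pole on the closed disc. Its Taylor series thus has radius of convergence greater than $1$. This proves (a). It also shows that (A.1) holds near $z=1$, with $F(1,\theta)=f(\theta)$.

(b) Let $k\ge0$ be the least integer for which $d(\theta)=\partial_z^kD(1,\theta)$ is not identically zero. It exists because $D(0,\theta)=1$. Differentiate (A.1) $k$ times in $z$ at $z=1$. The lower derivatives of $D$ vanish there, leaving

$$
d(\theta)f(\theta)=r(\theta),\qquad r(\theta)=\partial_z^kR(1,\theta).
$$

Let $\Lambda$ be the set of real zeros of the entire function $d$. It has no accumulation point and does not depend on $\rho$ or $O$. On $\mathbb R\setminus\Lambda$, the meromorphic function $r/d$ equals $f$ and is bounded. So $r/d$ has no real pole, which proves (b).

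Finally, if $f$ is continuous at a point, it agrees with $r/d$ on a full neighbourhood of that point and is differentiable there. ∎

### A.2 Proof of Lemma 4.1

Since $S^2=I$, we have $V_a=(I-(-1)^aiS)/\sqrt2$. Hence

$$
\mathcal W_0(y)-\mathcal W_1(y)=-i\operatorname{tr}_{\bar q'}[S,\,y\otimes\sigma].
$$

On matrix units, and so by linearity in general, $\operatorname{tr}_{\bar q'}(S(y\otimes\sigma))=\sigma y$ and $\operatorname{tr}_{\bar q'}((y\otimes\sigma)S)=y\sigma$. ∎

### A.3 Proof of Lemma 4.2

Put $y=\mathcal N\mathcal T_\theta^{\,j-1}x$, so that $y\sqsupseteq0$ and $\operatorname{tr}y\le1$. The map $\mathcal B\,\mathcal T_\theta^{\,n-j}\mathcal U_\theta$ is positive and trace-non-increasing, so its dual sends $O$ to an effect $E$. Then

$$
f_n=\operatorname{tr}(Ey),\qquad c_{n,j}=-i\operatorname{tr}(E[K,y])=2\operatorname{Im}\operatorname{tr}(EKy).
$$

Apply the Cauchy–Schwarz inequality to $E^{1/2}y^{1/2}$ and $E^{1/2}Ky^{1/2}$. Since $\|E\|,\|K\|\le1$, it gives

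$$
|\operatorname{tr}(EKy)|^2\le\operatorname{tr}(Ey)\operatorname{tr}(EKyK)\le f_n. \qquad\blacksquare
$$

### A.4 Proof of Theorem 4.5

(i) Follow a path of $P$ through $\partial P(\theta)$. If the inserted measurements have all returned $0$ so far, then $q_c,q_1,q_2$ reach the $j$-th inserted statement on the path in the state

$$
|j\rangle\,|0\rangle\,\big(\sqrt{1-b_j}\,|0\rangle+\sqrt{b_j}\,|1\rangle\big),
$$

in tensor product with the undisturbed state of $P$. This holds for $j=1$, and outcome $0$, which has weight $1-b_j$, prepares the corresponding state for $j+1$.

Outcome $1$ has weight $b_j$ and sets $q_1$ to $1$. With weight $\frac12$ for each $a\in\{0,1\}$, it sets $q_2$ to $a$ and applies $\mathcal W_a$. From then on only outcome $2$ occurs, and the inserted code does nothing.

Now sum over the paths, using $b_j\prod_{k<j}(1-b_k)=\mu(j)$. With the copies $\bar q'$ traced out, the diagonal block of the output at $(q_c,q_1,q_2)=(j,1,a)$ is

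$$
\frac{\mu(j)}2\sum_{n\ge j}\mathcal B\,\mathcal T_\theta^{\,n-j}\,\mathcal U_\theta\,\mathcal W_a\,\mathcal N\mathcal T_\theta^{\,j-1}x. \tag{A.2}
$$

The observable $O_d$ is diagonal. It takes the value $2(-1)^a/\mu(j)$ on this block and vanishes when $q_1=0$. Lemma 4.1 therefore gives $g_j=\sum_{n\ge j}c_{n,j}$.

By linearity we may assume that $O$ is an effect. Lemma 4.2 and Theorem 3.1(a) then give

$$
\sum_{n\ge1}\sum_{j=1}^n|c_{n,j}(\theta)|\le\sum_{n\ge1}2n\sqrt{f_n(\theta)}<\infty. \tag{A.3}
$$

Exchanging the two sums and using (4.1), we obtain $g(\theta)=\sum_nf_n'(\theta)$.

(ii) Formula (1.1) includes the existence of $f'(\theta)$, so it implies continuity. Conversely, let $f$ be continuous at $\theta$. Then $f'(\theta)$ exists by Theorem 3.1. Rescale $O$ to be an effect.

By (4.1) and Lemma 4.2, $|f_n'|\le2n\sqrt{f_n}$ on all of $\mathbb R$. So $\sqrt{f_n+\varepsilon}$ is $n$-Lipschitz for every $\varepsilon>0$, and hence so is $\sqrt{f_n}$. The inequality $v^2-u^2\ge2u(v-u)$ now yields

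$$
\frac{f_n(\theta\pm h)-f_n(\theta)}h\ \ge\ -2n\sqrt{f_n(\theta)}\qquad(h>0).
$$

The right side does not depend on $h$ and is summable by (A.3). Fatou's lemma for series therefore applies, and for each choice of sign,

$$
\pm f'(\theta)=\lim_{h\downarrow0}\sum_n\frac{f_n(\theta\pm h)-f_n(\theta)}h\ \ge\ \sum_n\pm f_n'(\theta)=\pm g(\theta).
$$

Thus $f'(\theta)=g(\theta)$.

(iii) Necessity is the case $O=I$. For sufficiency, let $O$ be an effect. Both $f=\sum_n f_n$ and $p-f=\sum_n(p_n-f_n)$ are sums of nonnegative continuous functions, so both are lower semicontinuous. If $p$ is continuous at $\theta$, then $f=p-(p-f)$ is also upper semicontinuous there, and hence continuous. Part (ii) gives (1.1) for effects, and linearity gives it for every $O$.

(iv) By Theorem 3.1(b), $p$ is continuous outside $\Lambda$. If $p(\theta)=\operatorname{tr}\rho$, then the lower semicontinuous function $p$ attains its maximum at $\theta$, so it is continuous there. In both cases (iii) applies. ∎

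### A.5 Proof of Corollary 5.1

Iterating (3.1) and using $p(\theta)=1$ gives

$$
\operatorname{tr}\big(\mathcal N\mathcal T_\theta^{\,j-1}x\big)\le1-\sum_{n<j}p_n(\theta)=\sum_{n\ge j}p_n(\theta)=:\tau_j .
$$

By Theorem 3.1(a), $\tau_j$ decays exponentially. The maps $\mathcal W_a$ and $\mathcal U_\theta$ preserve the trace, and $\sum_m\mathcal B\,\mathcal T_\theta^{\,m}$ does not increase it, again by (3.1). So the two blocks (A.2) with counter value $j$ have total trace at most $\mu(j)\tau_j$. For $k\ge1$ it follows that

$$
\mathbb E|\xi|^k\le(2\|O\|)^k\sum_{j\ge1}\frac{\tau_j}{\mu(j)^{k-1}} .
$$

This is finite for $k=1$. If $\mu(j)^{1/j}\to1$, it is finite for every $k$ by the root test. Integrability gives $\mathbb E\,\xi=\sum_jg_j(\theta)$, which equals $f'(\theta)$ by Theorem 4.5(iv). ∎
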